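# On curvature preconditioning with weight decay: when decay inflates the weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decoupled weight decay is meant to keep weights small. We show that on ReLU networks it can do the opposite when the preconditioner scales like a Hessian, as the Hessian diagonal and the K-FAC matrix do. The first results hold in any depth, for exact derivatives, a small step size and a small decay $\lambda$. They apply near a smooth local minimum that has no zero weights and is nondegenerate up to rescaling of neurons. With damping $\alpha>0$, the iterates converge to a point with $\alpha\|w\|^2=W+O(\lambda+1/\log(1/\alpha))$. Here $W$ is the value of a minimum-cost flow problem on the network, positive unless the weight saliencies balance at every hidden neuron. If $\alpha=0$ and $W>0$, the predictor converges while some weights diverge exponentially. Without decay, the weights stay near their starting point. For two-layer networks with square loss and the truncated Hessian diagonal, we also prove a global bound, valid for every width, decay and initialization. If the weights and the preconditioner converge, the limit has norm at least $c\,\alpha^{-1/2}$ times the norm of its predictions. This holds under a spectral condition met by high-dimensional inputs and, for the exact constant-step method, for almost all data with at least two features.

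**Keywords:** OASIS, K-FAC, Weight Decay, Preconditioning, ReLU Networks, Network Flows

## 1 Introduction

Training a neural network means solving

$$\min_{w\in\mathbb R^d} f(w)=\sum_{k=1}^n \ell_k(z_k(w)),\tag{1}$$

where $z_k(w)$ is the output on the $k$-th sample. A preconditioned method with decoupled weight decay [2] takes the step

$$w_{t+1}=w_t-\eta\hat D_t^{-1}g_t-\eta\lambda w_t,\tag{2}$$

where $g_t$ estimates $\nabla f(w_t)$. In AdamW, $\hat D_t$ is the square root of a second moment of gradients. In OASIS [3], AdaHessian [4], Sophia [5] and K-FAC [6] it approximates the Hessian. A small safeguard $\alpha$ keeps it invertible.

Kreinin et al. [1] asked whether such methods converge, how fast, and to which solution, with AdamW and OASIS as their two main cases. They observed that (2) is a preconditioned step for $f+\tilde r_t$, with the *adaptive regularizer* $\tilde r_t(w)=\frac\lambda2w^\top\hat D_tw$. This suggests that the method solves a reweighted ridge problem in which $\alpha$ plays no role.

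However, $\hat D_t$ depends on the weights. The curvature along a weight behaves like its inverse square under the symmetries of a ReLU network, and this cancels the growth of the quadratic penalty. *Does weight decay still control the weights under a curvature preconditioner? If not, what determines their size?*

### 1.1 Related works

Most of the theory concerns AdamW and its relatives. Xie and Li [7] proved that, for $\beta_1\le\beta_2$ and non-increasing, non-summable steps, limits of full-batch AdamW are KKT points of $f$ on the ball $\|w\|_\infty\le1/\lambda$. Chen et al. [8] found the implicit objective of Lion. Wang and Ning [9] study continuous-time AdamW and give a nonconvergent example.

The analysis of OASIS in [3] does not include decoupled decay. The analysis in [1] assumes global smoothness and $\alpha I\preceq\hat D_t\preceq\Gamma I$, and it does not determine the size of the solution. The closest work is that of Zhang et al. [10]. They interpret weight decay in K-FAC as a penalty on a Gauss–Newton norm, and they use Euler's identity to relate such norms to the outputs. That interpretation, like those in [1, 11], holds the preconditioner fixed. To our knowledge, the growth of weights proved below has not been identified before.

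We borrow several ideas. Conservation of $w\odot\nabla f$ at each neuron, and its consequences for the balance of weights, appear in [12, 13, 14]. Rescaling-invariant preconditioning is studied in [15]. The quantity $w_e^2\partial_e^2f$ is twice the saliency of [16]. Lemma 3 is a standard cut argument for monotone networks [17], and the passage from an exponential penalty to a linear program is classical [18].

### 1.2 Contributions

The first two results are local. They assume exact derivatives, small $\eta$ and $\lambda$, and a regular minimum (Assumption 3).

– **Convergence and the size of the solution.** We prove convergence for a range of $\eta$ and $\lambda$ that does not depend on $\alpha$. With damping, the limit locally minimizes the loss plus a logarithmic penalty and a quadratic term of weight $\lambda\alpha$. Its squared norm is $W/\alpha$ to leading order, where $W$ is a minimum-cost flow value (Theorem 1).

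– **Exponential growth caused by decay.** If $\alpha=0$ and $W>0$, some weights diverge exponentially. For diagonal preconditioners, Kirchhoff's laws give the rates to first order in $\lambda$ (Theorem 2). Arbitrarily large growth persists under mini-batch and Hutchinson noise when $\alpha$, $\eta$ and $1-\beta\propto\eta$ are small (Corollary 1).

– **A global bound for two-layer networks.** For square loss and the truncated Hessian diagonal, we bound every limit from below by $c\,\alpha^{-1/2}$ times the norm of its predictions. Width, decay and initialization are arbitrary. The bound needs either a spectral condition on the inputs, or generic data and the exact constant-step method (Theorem 3).

– **Preconditioners without the effect.** On bias-free networks, the damped layerwise or full Gauss–Newton matrix, used without averaging, has a fixed adaptive regularizer. For cross-entropy it is a negative entropy plus the damping term (Theorem 4).

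## 2 Main part

### 2.1 Weight decay with a curvature preconditioner

Let $D(w)$ be a curvature matrix. We study Algorithm 1. With the Hessian diagonal, Hutchinson's estimator and truncation, it is OASIS with decoupled decay and prescribed step sizes.

**Algorithm 1** Curvature preconditioning with weight decay

> **Require:** $w_0$, $D_{-1}=D(w_0)$, $\eta_t\in(0,1]$, $\beta_t\in[0,1)$, $\lambda$, $\alpha$
>
> **for** $t=0,1,\dots$ **do**
>
> 1. $g_t,\ H_t\leftarrow$ estimates of $\nabla f(w_t)$ and $D(w_t)$
> 2. $D_t=\beta_tD_{t-1}+(1-\beta_t)H_t$
> 3. $\hat D_t=D_t+\alpha I$ (*damping*), or, for diagonal $D_t$, $(\hat D_t)_{ee}=\max\{|(D_t)_{ee}|,\alpha\}$ (*truncation*)
> 4. $w_{t+1}=w_t-\eta_t\hat D_t^{-1}g_t-\eta_t\lambda w_t$

The *exact method* has $g_t=\nabla f(w_t)$, $H_t=D(w_t)$ and constant $\eta,\beta$. At kinks of the ReLU, derivatives are those of back-propagation with $\mathrm{relu}'(0)=0$. Scalar functions act on vectors entrywise.

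A network is a directed acyclic graph with one weight $w_e$ on each edge. Its sources are the inputs, which may include a constant for biases. Its sinks are linear outputs, and the other nodes are hidden. Let $L$ be the length of the longest path. For a vector $\xi$ on the hidden nodes, extended by zero to inputs and outputs, put

$$(B\xi)_e=\xi_j-\xi_i\qquad\text{for } e=(i\to j).$$

Then $(B^\top\phi)_j$ is the inflow minus the outflow of $\phi\in\mathbb R^d$ at the hidden node $j$. We call $\exp(B\xi)\odot w$ a *rescaling* of $w$.

**Assumption 1.** *(Network structure) The hidden activations are positively homogeneous of degree one, so rescaling changes neither the outputs nor $f$.*

**Assumption 2.** *(Preconditioner structure) The matrix $D(w)$ is symmetric positive semidefinite, and $S(w)=\operatorname{diag}(w)D(w)\operatorname{diag}(w)$ is invariant under rescaling.*

For $E=\operatorname{diag}\exp(B\xi)$, the Jacobians of the outputs satisfy $J_k(Ew)E=J_k(w)$. Hence, for convex losses, Assumption 2 holds for the Gauss–Newton matrix $\sum_kJ_k^\top\nabla^2\ell_kJ_k$ and for any block-diagonal part of it. Its diagonal equals the Hessian diagonal, because the outputs are locally affine in each weight. K-FAC also satisfies the assumption, since activations scale by $\exp\xi_i$ and back-propagated signals by $\exp(-\xi_j)$. The preconditioner of AdamW does not.

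Define the *saliency*, the *imbalance* and the *repair cost* by

$$s(w)=w\odot D(w)w,\qquad b(w)=B^\top s(w),\qquad W(b)=\min\{\mathbf 1^\top\phi:\ \phi\ge0,\ b+B^\top\phi=0\}.\tag{3}$$

Thus $W$ is the least total flow that must be added to the saliencies to balance them at every hidden node.

**Lemma 1.** *(Repair cost) The function $W$ is subadditive, and $\frac12\|b\|_1\le W(b)\le L\|b\|_1$. In particular, $W$ is Lipschitz. Moreover, $\max_e(B\xi)_e\ge\|\xi\|_\infty/L$ for all $\xi$.*

**Lemma 2.** *(Fixed points) Suppose Assumptions 1, 2 hold and $\lambda>0$. Let $f$ be differentiable at $w$ with $\nabla f(w)+\lambda\hat Dw=0$, where $\hat D$ is the damped or truncated $D(w)$. Then $\alpha\|w\|^2\ge W(b(w))$.*

The mechanism is as follows. The decay force $D(w)w$ has entries $s_e/w_e$, and $s$ is constant under rescaling. Along rescalings, this force is therefore the gradient of $\sum_es_e\log|w_e|=\langle b,\xi\rangle+\text{const}$. That function is unbounded below unless $b=0$. Weight decay then drives the network along its symmetry until the safeguard stops it.

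### 2.2 Convergence and speed of growth

**Assumption 3.** *(Regular minimum) The point $w^*$ has no zero entries. Near it, $f$ is $C^2$ and $D$ is $C^1$, with $D(w^*)\succ0$. Also $\nabla f(w^*)=0$, and $\nabla^2f(w^*)\succeq0$ has kernel exactly $\{w^*\odot B\xi\}$.*

This is the smallest kernel that the symmetry allows. Section 3 gives examples. Write $S^*=S(w^*)$, $b^*=b(w^*)$ and $W^*=W(b^*)$. The next lemma is what makes our estimates uniform in $\alpha$.

**Lemma 3.** *(Comparison of flows) Let $\varphi(\theta)=(\varphi_e(\theta_e))_e$ with each $\varphi_e$ nondecreasing, and let $\psi=\varphi(\theta+B\xi)-\varphi(\theta)$. Then $\|\psi\|_\infty\le\|B^\top\psi\|_1$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold, and fix $\beta\in[0,1)$. There are $\eta_0,\lambda_0,\delta,C>0$ such that the exact method has the following properties whenever*

$$0<\eta\le\eta_0,\qquad 0<\lambda\le\lambda_0,\qquad 0<\alpha\le\tfrac12,\qquad\|w_0-w^*\|\le\delta .$$

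*(i) The iterates converge linearly, at a rate that may depend on $\alpha,\lambda,\eta$. The limit $w_\infty$ is a rescaling of a point within $C\lambda$ of $w^*$, and*

$$W^*-C\lambda\le\alpha\|w_\infty\|^2\le C.$$

*(ii) With damping,*

$$\big|\,\alpha\|w_\infty\|^2-W^*\big|\le C\Big(\lambda+\frac1{\log(1/\alpha)}\Big),$$

*and $w_\infty$ is a local minimizer of*

$$\tilde F(w)=f(w)+\lambda\sum_es_e(w_\infty)\log|w_e|+\frac{\lambda\alpha}2\|w\|^2.\tag{4}$$

*(iii) If $W^*>0$, the number of iterations with $\|w_t\|^2\le W^*/(2\alpha)$ is at most*

$$C\,\frac{f(w_0)-f(w^*)+\lambda\log(1/\alpha)}{\eta\lambda^2}.$$

*(iv) If instead $\lambda=0$, then $\|w_t-w^*\|\le C\|w_0-w^*\|$ for all $t$.*

So when $W^*>0$, an arbitrarily weak decay takes the weights to size $\alpha^{-1/2}$. Reducing $\lambda$ does not reduce that size. Without a safeguard, the growth never stops.

**Theorem 2.** *Suppose Assumptions 1–3 hold, and let $\alpha=0$. Fix $\beta\in[0,1)$ and a sufficiently small $\eta>0$. For all small $\lambda>0$ there is a vector*

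$$\zeta=-\eta\lambda\,(B^\top S^*B)^{-1}b^*+O(\lambda^2)\tag{5}$$

*with the following property. If the exact method starts close enough to $w^*$, then $\exp(-tB\zeta)\odot w_t$ converges linearly to a vector with no zero entries. In particular, the network function converges. If $b^*\ne0$, then $\|w_t\|$ grows exponentially.*

Formula (5) has an electrical meaning. Take a diagonal $D$ and a layered network without biases. Give the edge $e$ conductance $s_e(w^*)$, and hold the inputs at potential $0$ and the outputs at potential $L$. To leading order, (5) is Kirchhoff's law for the potentials $U_j=\mathrm{layer}(j)+\zeta_j/(\eta\lambda)$. The weight on $i\to j$ therefore has growth rate

$$\eta\lambda\,(U_j-U_i-1)+O(\lambda^2).$$

For small $\lambda$, an edge whose potential drop exceeds the average drop of one diverges.

**Assumption 4.** *(Estimates) Given the past, $g_t$ and $H_t$ are unbiased, and they are bounded by a locally bounded function of $w_t$. The sequences $\eta_t,\beta_t$ are deterministic, with $\sum\eta_t=\sum(1-\beta_t)=\infty$.*

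Mini-batch gradients and Hutchinson's estimator are estimates of this kind.

**Corollary 1.** *Suppose Assumptions 1–4 hold, $D$ and $H_t$ are diagonal, and $b^*\neq0$. Use truncation, $\eta_t=\eta$ and $\beta_t=1-\kappa\eta$ with $\kappa>0$ fixed. Let $\lambda>0$ and $\|w_0-w^*\|$ be small enough. Then for every $N$ there are $T,\alpha_0>0$ such that, for each $\alpha\in(0,\alpha_0]$,*

$$\mathbb P\big(\|w_{\lfloor T/\eta\rfloor}\|\ge N\big)\to1\qquad\text{as }\eta\to0.$$

### 2.3 Solutions without a regular minimum

Assumption 3 excludes overparameterized networks. For two layers we can describe limits without it. Let $X\in\mathbb R^{n\times d_0}$ hold the inputs, and let

$$h_j=(Xu_j)_+,\qquad z=\sum_{j=1}^ma_jh_j,\qquad f=\tfrac12\|z-y\|^2.\tag{6}$$

Take the Hessian diagonal with truncation, and let $\lambda,\alpha>0$. Put $\rho=z-y$ and $\Lambda=\max_i\sum_kX_{ki}^2$. As in [1], we consider runs in which $D_t$ converges along with $w_t$.

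**Lemma 4.** *(Limits) Under Assumption 4, almost surely on the event $(w_t,D_t)\to(w,D)$, there are $p_j,p_j'\in[0,1]^n$ such that $p_j\odot Xu_j=h_j$ and*

$$a_jX^\top(p_j\odot\rho)+\lambda\hat D_{u_j}u_j=0,\qquad h_j^\top\rho+\lambda\hat D_{a_j}a_j=0,\tag{7}$$

*where $(D_{u_j})_{ii}=a_j^2\sum_kp'_{jk}X_{ki}^2$ and $D_{a_j}=\|h_j\|^2$. For the exact method one can take $p_j=p'_j\in\{0,1\}^n$.*

**Theorem 3.** *In the setting (6), let $m$ and $\lambda>0$ be arbitrary.*

*(i) Suppose $\sigma^2:=\lambda_{\min}(XX^\top)>\Lambda$ and Assumption 4 holds. For all labels and every initialization, almost surely every limit of $(w_t,D_t)$ satisfies*

$$\max_ja_j^2\le\frac\alpha{\sigma^2},\qquad\alpha\|w\|^2\ge\frac{\sigma^2}{m\|X\|^2}\,\|z\|^2 .$$

*Moreover, the truncation is active on every first-layer weight.*

*(ii) Suppose $X$ has no zero entries, and $X_A^\top X_A$ is non-diagonal for every nonempty set $A$ of rows. For almost every $y$ there is $c=c(X,y,m,\lambda)>0$ such that every limit of $(w_t,D_t)$ under the exact method satisfies $\alpha\|w\|^2\ge c\|z\|^2$, whatever $\alpha,\eta,\beta$ and $w_0$ are.*

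For independent random signs with $d_0/n\to\gamma>1$, we have $\Lambda=n$ and $\sigma^2/n\to(\sqrt\gamma-1)^2$ almost surely [20]. So (i) applies for large $n$ when $\gamma>4$. The condition in (ii) holds for almost every $X$ once $d_0\ge2$.

The other two regularization schemes of [1], standard regularization and scaled weight decay, behave differently. Their fixed points solve $\nabla f+\lambda w=0$. In the setting (6) this gives $\lambda\|w\|^2=2\langle y-z,z\rangle\le\|y\|^2/2$ for every $\alpha$.

Decoupled decay also avoids the effect if the preconditioner keeps whole layers.

**Theorem 4.** *Consider a layered bias-free network satisfying Assumption 1, with convex $C^2$ losses. Let $D$ be the layerwise block-diagonal Gauss–Newton matrix, with damping $\alpha>0$ and $\beta=0$. Wherever no pre-activation vanishes, the exact method is $w_{t+1}=w_t-\eta\hat D_t^{-1}\nabla\tilde F(w_t)$ for the fixed function*

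$$\tilde F=f+\lambda\Psi+\frac{\lambda\alpha}2\|w\|^2,\qquad\Psi=\sum_k\big(\langle\nabla\ell_k(z_k),z_k\rangle-\ell_k(z_k)\big).$$

*At such points $b=0$, and for $\lambda>0$ every fixed point has the least norm among its rescalings. The same holds for the full Gauss–Newton matrix, with $L\Psi$ in place of $\Psi$.*

For cross-entropy, $\Psi$ is minus the total entropy of the predicted distributions. This is the confidence penalty of [19].

## 3 Examples

The examples are analytic. They use square loss, one output and labels $y=z(w^*)$.

**One neuron.** Let $\Sigma=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}$ with $0<|\gamma|<1$, and let $X=\Sigma^{1/2}$. Near $w^*=(u_1,u_2,a)=(1,1,1)$ we have $f=\frac12(au-\mathbf 1)^\top\Sigma(au-\mathbf 1)$, so Assumption 3 holds. For the Hessian diagonal,

$$s=(1,\,1,\,2+2\gamma),\qquad W^*=2|\gamma|,\qquad\zeta=\frac{\eta\lambda\gamma}{2+\gamma}+O(\lambda^2).$$

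For $\gamma=\frac12$ and $\alpha=10^{-8}$, the leading term in Theorem 1(ii) gives $\|w_\infty\|\approx10^4$, from an initial norm of about $\sqrt3$.

**Regular minima of any width.** In (6), let $w^*$ have no zero entries and pairwise non-parallel $u_j$. The $md_0$ functions $x\mapsto 1[u_j^\top x>0]\,x_i$ are linearly independent. Indeed, the gradient of $\sum_j1[u_j^\top x>0]\,c_j^\top x$ jumps by $c_j$ across the $j$-th hyperplane. For standard Gaussian inputs, the Jacobian therefore almost surely has rank $md_0$ for all large $n$. Its kernel then consists of the $m$ rescaling directions. The same independence makes the Hessian diagonal and the K-FAC factors positive definite, so Assumption 3 holds.

**Imbalance of the Hessian diagonal.** In any depth, let $j$ be a ReLU neuron whose only outgoing edge leads to the output and has weight $a$. Let $A$ be the set of samples that activate it, and $h_{ki}$ its inputs. Then

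$$b_j=-a^2\sum_{i\ne i'}w_{ij}w_{i'j}\sum_{k\in A}h_{ki}h_{ki'}.$$

Suppose that $a\neq0$, no pre-activation vanishes, and two inputs of $j$ are not orthogonal on $A$. Then $b_j$ is locally a nonzero polynomial in $w$. Hence $W>0$ for almost all nearby weights.

**Imbalance of K-FAC.** In (6), let $p_j=1[Xu_j>0]$. The K-FAC blocks are $\frac1n(a_ja_l\,p_j^\top p_l)_{jl}\otimes X^\top X$ and $(h_j^\top h_l)_{jl}$. Let $\vartheta_{jl}$ be the angle between $u_j$ and $u_l$. For standard Gaussian inputs [21],

$$\frac{p_j^\top p_l}n\to\frac{\pi-\vartheta_{jl}}{2\pi},\qquad\frac{h_j^\top h_l}n\to\|u_j\|\|u_l\|\,\frac{\sin\vartheta_{jl}+(\pi-\vartheta_{jl})\cos\vartheta_{jl}}{2\pi}.$$

Therefore $b_j/n\to-\frac1{2\pi}\sum_la_ja_l\|u_j\|\|u_l\|\sin\vartheta_{jl}$. For the regular minima above, this is nonzero when $m\ge2$ and the output weights have one sign. So K-FAC inflates the weights even on whitened data.

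## 4 Conclusion

Under a curvature preconditioner, weight decay acts along the symmetries of a network as a logarithmic penalty. Near a regular minimum with unbalanced saliencies, a weak decay increases the norm of the weights to order $\alpha^{-1/2}$. An electrical network gives the speed of growth, and a minimum-cost flow gives the final size under damping.

Theorems 1 and 2 are local, and Theorem 3 describes limits without asserting that they exist. Momentum, the adaptive step size of OASIS and the clipping of Sophia are not covered. Theorem 1 also does not cover Hutchinson noise at fixed $\beta$, which breaks the rescaling symmetry and may act as a second safeguard. A global result for deep overparameterized networks remains open.

## 5 Appendix

### 5.1 Proofs of lemmas

*Proof of Lemma 1.* Feasible flows can be added, which gives subadditivity. For a unit flow $\phi$ along a path from an input to $j$, the vector $B^\top\phi$ is the $j$-th unit vector. For a path from $j$ to an output it is the negative of that vector. Combining such paths gives $W(b)\le L\|b\|_1$. Each edge meets at most two hidden nodes, so $\|B^\top\phi\|_1\le2\,\mathbf 1^\top\phi$ for $\phi\geq0$, which gives the lower bound.

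The entries of $B\xi$ sum to $\xi_j$ along the first path and to $-\xi_j$ along the second. Hence some entry is at least $|\xi_j|/L$. □

*Proof of Lemma 2.* Differentiating $f(\exp(B\xi)\odot w)=f(w)$ at $\xi=0$ gives $B^\top(w\odot\nabla f)=0$. Both safeguards give $w\odot\hat Dw=s+\phi$ with $0\le\phi\le\alpha\,w\odot w$. Hence $B^\top(s+\phi)=0$, and $W(b)\le\mathbf 1^\top\phi\le\alpha\|w\|^2$. □

*Proof of Lemma 3.* Fix an edge $e_0$ with $\psi_{e_0}\ne0$. Then $\xi$ takes different values at its ends. Choose $\tau$ strictly between them and put $\iota_j=1[\xi_j>\tau]-1[0>\tau]$. This vector vanishes at inputs and outputs, and $\|\iota\|_\infty\le1$.

Each of $\psi_e$ and $(B\iota)_e$ is either zero or has the sign of $(B\xi)_e$. Also $|(B\iota)_{e_0}|=1$. Therefore

$$|\psi_{e_0}|\le\langle\psi,B\iota\rangle=\langle B^\top\psi,\iota\rangle\le\|B^\top\psi\|_1.\qquad\square$$

*Proof of Lemma 4.* Let $\gamma_t$ be $\eta_t$ or $1-\beta_t$, and put $\Gamma_t=\sum_{i\le t}\gamma_i$. Then $\Gamma_t\to\infty$ and $\sum\gamma_t^2/\Gamma_t^2<\infty$. Apply martingale convergence and Kronecker's lemma to the estimation errors multiplied by $1[\|w_t\|\le N]$, for each integer $N$. It follows that the $\gamma$-weighted averages of the errors tend to zero almost surely on bounded runs.

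The sums

$$\sum_{t\le T}\eta_t(\hat D_t^{-1}g_t+\lambda w_t)=w_0-w_{T+1},\qquad\sum_{t\le T}(1-\beta_t)(H_t-D_{t-1})=D_T-D_{-1}$$

are bounded on a convergent run. Since $g_t$ is bounded and $\hat D_t\to\hat D\succ0$, the weighted averages of $\nabla f(w_t)$ and of $D(w_t)$ tend to $-\lambda\hat Dw$ and $D$, respectively.

With $p=1[Xu_j>0]$, back-propagation gives $\nabla_{u_j}f=a_jX^\top(p\odot\rho)$ and $\partial_{a_j}f=h_j^\top\rho$. The diagonal Hessian entries are $a_j^2\sum_kp_kX_{ki}^2$ and $\|h_j\|^2$. Let $p_j$ and $p_j'$ be cluster points of the two weighted averages of the patterns. A pattern entry is eventually constant wherever the limit has $(Xu_j)_k\ne0$, so $p_j\odot Xu_j=h_j$. This proves (7).

For the exact method, $\nabla f(w_t)\to-\lambda\hat Dw$ and $D(w_t)\to D$ without averaging. Pass to a subsequence with constant patterns. □

### 5.2 Proofs of theorems

*Proof of Theorem 1.* Constants $c,C>0$ depend only on the graph, $f$, $D$, $w^*$ and $\beta$. We decrease $\lambda_0\le1$ finitely many times.

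**Step 1: logarithmic coordinates.** Write $w=w^*\odot\exp\theta$ and $\theta=\chi+B\xi$, with $\chi\in\mathcal X=\ker B^\top$. The functions $\mathcal F(\theta)=f(w)-f(w^*)$, $S$ and $s=S\mathbf 1$ depend only on $\chi$, and $\nabla\mathcal F\in\mathcal X$.

By Assumption 3, there are $r_0\in(0,1]$ and $\mu>0$ such that the following hold on the tube $\mathcal T=\{\theta:\|\chi\|\le r_0\}$:

- $\mathcal F$ has bounded Hessian and is $\mu$-strongly convex in $\chi$;
- $S$ is Lipschitz, and $2\mu I\preceq S\preceq CI$.

Let $\omega(\theta)=\alpha\,w\odot w$. Put $\varphi(\theta;s)=\omega(\theta)$ for damping, and $\varphi(\theta;s)=(\omega(\theta)-s)_+$ for truncation, in which case $s>0$. Each $\varphi_e$ is nondecreasing in $\theta_e$ and $1$-Lipschitz in $s_e$. The convex function $\Phi(\theta;s)=\sum_e\int_{-\infty}^{\theta_e}\varphi_e$ has gradient $\varphi$. For bounded $s$,

$$0\le\varphi\le\omega\le\varphi+C\mathbf 1,\qquad\max\{0,\tfrac14\mathbf 1^\top\omega-C\}\le\Phi\le\tfrac12\mathbf 1^\top\omega.\tag{8}$$

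For truncation this follows because the $e$-th integral equals $\frac12(\omega_e-s_e-s_e\log(\omega_e/s_e))$ when $\omega_e\ge s_e$, and $\log x\le x/2$. By (8) and Lemma 1, $\Phi$ grows exponentially in $\|\xi\|$ on $\mathcal T$.

Define

$$S_t=\operatorname{diag}(w_t)D_t\operatorname{diag}(w_t),\qquad s_t=S_t\mathbf 1,\qquad R_t=S_t-S(\chi_t),$$

so that $R_0=0$. The matrix $M_t=\operatorname{diag}(w_t)\hat D_t\operatorname{diag}(w_t)$ equals $S_t+\operatorname{diag}\varphi(\theta_t;s_t)$. The method becomes

$$\theta_{t+1}=\theta_t+\log(\mathbf 1+\eta v_t),\qquad v_t=-M_t^{-1}\nabla\mathcal F(\chi_t)-\lambda\mathbf 1.\tag{9}$$

Equivalently, $-M_tv_t=\nabla\mathcal F(\chi_t)+\lambda s_t+\lambda\varphi(\theta_t;s_t)$.

**Step 2: an equilibrium.** For $\|\chi\|\le r_0$, minimize $\langle s(\chi),B\xi\rangle+\Phi(\chi+B\xi;s(\chi))$ over $\xi$. For fixed $\alpha$, minimizers exist and are bounded uniformly in $\chi$. At a minimizer, $\phi(\chi)=\varphi(\chi+B\xi;s(\chi))$ satisfies

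$$B^\top(s(\chi)+\phi(\chi))=0.\tag{10}$$

By Lemma 3, all solutions $\xi$ of (10) give the same $\phi(\chi)$. Together with the boundedness of minimizers, this makes $\phi$ continuous. Comparing with $\xi=0$ in Lemma 3, and using $\|\varphi(\chi;s)\|\le C$, gives $\|\phi(\chi)\|\le C$ uniformly in $\alpha$.

The map $\nabla\mathcal F:\mathcal X\to\mathcal X$ has a Lipschitz inverse near $0$, and $s+\phi\in\mathcal X$ by (10). For small $\lambda$, Brouwer's theorem therefore applies to $\chi\mapsto(\nabla\mathcal F)^{-1}(-\lambda(s(\chi)+\phi(\chi)))$. We obtain $\bar\theta=\bar\chi+B\bar\xi$, with $\bar s=s(\bar\chi)$ and $\bar\phi=\phi(\bar\chi)$, such that

$$\nabla\mathcal F(\bar\chi)+\lambda(\bar s+\bar\phi)=0,\qquad\|\bar\chi\|\le C\lambda,\qquad\|\omega(\bar\theta)\|\le C.\tag{11}$$

From now on, $\varphi(\theta)$ and $\Phi(\theta)$ have second argument $\bar s$. Define

$$\mathcal E=\mathcal F+\lambda\Phi,\qquad\mathcal L=\mathcal E+\lambda\langle\bar s,\theta\rangle .$$

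The function $\mathcal L$ is convex and coercive on $\mathcal T$, and $\bar\theta$ minimizes it there.

**Step 3: an error bound uniform in $\alpha$.** We claim that on $\mathcal T$

$$\|\chi-\bar\chi\|+\lambda\|\varphi(\theta)-\bar\phi\|\le C\|\nabla\mathcal L(\theta)\|.\tag{12}$$

By (11),

$$\nabla\mathcal L=\nabla\mathcal F(\chi)-\nabla\mathcal F(\bar\chi)+\lambda(\varphi(\theta)-\bar\phi),\qquad B^\top\nabla\mathcal L=\lambda B^\top(\varphi(\theta)-\bar\phi).$$

Let $\theta'=\chi+B\bar\xi$. Since $\|\omega(\bar\theta)\|\le C$, we have $\|\varphi(\theta')-\bar\phi\|\le C\|\chi-\bar\chi\|$. Applying Lemma 3 to $\varphi(\theta)-\varphi(\theta')$ gives

$$\lambda\|\varphi(\theta)-\bar\phi\|\le C\|\nabla\mathcal L\|+C\lambda\|\chi-\bar\chi\|.$$

Strong convexity gives $\mu\|\chi-\bar\chi\|\le\|\nabla\mathcal L\|+\lambda\|\varphi(\theta)-\bar\phi\|$. For small $\lambda$ these two inequalities imply (12). With (8) and (11), it follows that

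$$\mathcal E\le C(\|\chi\|+\lambda\|\omega\|)\le C(\|\nabla\mathcal E\|+\lambda)\quad\text{on }\mathcal T.\tag{13}$$

**Step 4: one iteration.** Call $t$ *good* if $\|\chi_t\|\le r_0/2$, $\|R_t\|\le\mu$ and $\lambda\|\omega(\theta_t)\|_\infty\le1$. At a good time,

$$\mu I\preceq M_t\preceq C(1+\|\omega(\theta_t)\|_\infty)I\preceq(C/\lambda)I,\qquad\|v_t\|\le C(\|\chi_t\|+\lambda).$$

For small $\eta_0$, the increment $\Delta_t=\theta_{t+1}-\theta_t$ is well defined and satisfies

$$\|\Delta_t\|\le2\eta\|v_t\|\le r_0/2,\qquad\|\Delta_t-\eta v_t\|\le\eta^2\|v_t\|^2.$$

In particular, $\theta_{t+1}\in\mathcal T$. With $E_t=I+\eta\operatorname{diag}v_t$, we have $R_{t+1}=\beta(E_tS_tE_t-S(\chi_{t+1}))$. Hence

$$\|R_{t+1}\|\le\beta\|R_t\|+C\eta\|v_t\|,\qquad\|R_{t+1}\|^2\le\beta\|R_t\|^2+C\eta^2\|v_t\|^2.\tag{14}$$

For small $\eta_0$ this keeps $\|R_{t+1}\|\le\mu$.

Let $\mathcal G$ be $\mathcal E$ or $\mathcal L$. On the segment $[\theta_t,\theta_{t+1}]$, its gradient is bounded by $C$ and is $C$-Lipschitz. So $\mathcal G$ increases by at most $\eta\langle\nabla\mathcal G(\theta_t),v_t\rangle+C\eta^2\|v_t\|^2$. Put $\varepsilon_t=M_tv_t+\nabla\mathcal G(\theta_t)$. Then

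$$2\langle\nabla\mathcal G,v_t\rangle=\|\varepsilon_t\|^2_{M_t^{-1}}-\|\nabla\mathcal G\|^2_{M_t^{-1}}-\|v_t\|_{M_t}^2.$$

After a last reduction of $\eta_0$,

$$\mathcal G(\theta_{t+1})-\mathcal G(\theta_t)\le-\frac\eta2\|\nabla\mathcal G(\theta_t)\|^2_{M_t^{-1}}-\frac{\eta\mu}4\|v_t\|^2+\frac\eta{2\mu}\|\varepsilon_t\|^2.\tag{15}$$

**Step 5: all times are good.** By (8) and strong convexity, we can fix $\epsilon_0>0$ such that, for small $\lambda$, the conditions $\theta\in\mathcal T$ and $\mathcal E\le\epsilon_0$ imply $\|\chi\|\le r_0/2$ and $\lambda\|\omega\|_\infty\le1$. For small $\delta$ and $\lambda$, we have $\mathcal E(\theta_0)\le C(\delta^2+\lambda)\le\epsilon_0$.

Suppose $t$ is good and $\mathcal E(\theta_t)\le\epsilon_0$. For $\mathcal G=\mathcal E$ we have $\|\varepsilon_t\|\le C\lambda$, so (15) gives

$$\mathcal E(\theta_{t+1})\le\mathcal E(\theta_t)-c\eta\lambda\|\nabla\mathcal E(\theta_t)\|^2+C\eta\lambda^2.$$

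Let $\lambda$ be small. If $\mathcal E(\theta_t)\le\epsilon_0/2$, the right side is at most $\epsilon_0$. Otherwise (13) gives $\|\nabla\mathcal E(\theta_t)\|\ge c\epsilon_0$, and $\mathcal E$ decreases. By induction, every time is good.

**Step 6: convergence.** For $\mathcal G=\mathcal L$, inequality (12) gives

$$\|\varepsilon_t\|\le2\lambda\|s_t-\bar s\|\le C\lambda(\|\nabla\mathcal L(\theta_t)\|+\|R_t\|).$$

Also $\|\nabla\mathcal L\|^2_{M_t^{-1}}\ge c\lambda\|\nabla\mathcal L\|^2$. Put $V_t=\mathcal L(\theta_t)-\mathcal L(\bar\theta)+\lambda\|R_t\|^2\ge0$. For small $\lambda$, (14) and (15) give

$$V_{t+1}\le V_t-\frac\eta4\|\nabla\mathcal L(\theta_t)\|^2_{M_t^{-1}}-c\eta\|v_t\|^2-c\lambda\|R_t\|^2.\tag{16}$$

By coercivity, $\theta_t$ is bounded.

The set $Z=\{\theta:\chi=\bar\chi,\ \varphi(\theta)=\bar\phi\}$ consists of minimizers of $\mathcal L$. It is a polyhedron: the condition on the edge $e$ is $\theta_e=\bar\theta_e$ if $\bar\phi_e>0$, and an upper bound on $\theta_e$ if $\bar\phi_e=0$. Let $C'$ denote constants that may depend on $\alpha$ and $\lambda$. On bounded sets, the violation of the condition on $e$ is at most $C'|\varphi_e(\theta_e)-\bar\phi_e|$.

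Hoffman's theorem [22] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its constraints. With (12), it gives $\operatorname{dist}(\theta_t,Z)\le C'\|\nabla\mathcal L(\theta_t)\|$. By convexity,

$$\mathcal L(\theta_t)-\mathcal L(\bar\theta)\le C'\|\nabla\mathcal L(\theta_t)\|^2.$$

Now (16) shows that $V_t$ and $\|v_t\|$ decay geometrically. Thus $\theta_t$ converges linearly to a point of $Z$. That point also satisfies (11), so we may take it to be $\bar\theta$. With damping, $\mathcal L$ equals (4) up to a constant, so $w_\infty$ is a local minimizer of (4).

**Step 7: size of the limit.** Let $\bar b=B^\top\bar s$ and $P=\mathbf 1^\top\bar\phi$. By (8), (10) and (11),

$$W(\bar b)\le P\le\alpha\|w_\infty\|^2\le C.$$

Lemma 1 gives $|W(\bar b)-W^*|\le C\lambda$. This proves (i).

With damping, $\bar\phi=\omega(\bar\theta)$. Hence $P=\alpha\|w_\infty\|^2$ and

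$$\log\bar\phi=(\log\alpha)\mathbf 1+2B\bar\xi+O(1).$$

Let $\phi^\circ$ attain $W(\bar b)$. The vector $\bar\phi-\phi^\circ$ is bounded and lies in $\ker B^\top$. Taking its inner product with the last display gives

$$(P-W(\bar b))\log(1/\alpha)=\langle\phi^\circ,\log\bar\phi\rangle-\langle\bar\phi,\log\bar\phi\rangle+O(1)\le C.$$

Here we used $\bar\phi\le C\mathbf 1$, $\phi^\circ\ge0$ and $-x\log x\le1$. This proves (ii).

**Step 8: time of growth.** Let $W^*>0$ and $\alpha\|w_t\|^2\le W^*/2$. Then $M_t\preceq CI$, and subadditivity gives

$$W(\bar b+B^\top\varphi(\theta_t))\ge W(\bar b)-\mathbf 1^\top\varphi(\theta_t)\ge W^*/4$$

for small $\lambda$. Since $B^\top\nabla\mathcal L=\lambda(\bar b+B^\top\varphi)$, we get $\|\nabla\mathcal L(\theta_t)\|\ge c\lambda$. By (16), each such iteration lowers $V_t$ by at least $c\eta\lambda^2$.

The bound $\|\omega(\bar\theta)\|\le C$ and Lemma 1 give $\|\bar\theta\|\le C\log(1/\alpha)$. As $\mathcal E\ge0$, we get $V_0\le\mathcal F(\theta_0)+C\lambda\log(1/\alpha)$. This proves (iii).

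**Step 9: no decay.** Let $\lambda=0$. While $\|\theta_t\|\le r_0/2$, the argument of Step 4 applies with $M_t\preceq CI$, $\mathcal G=\mathcal F$ and $\varepsilon_t=0$. Hence $\mathcal F(\theta_{t+1})\le(1-c\eta)\mathcal F(\theta_t)$ and $\|\Delta_t\|\le C\eta\sqrt{\mathcal F(\theta_t)}$. The total displacement is at most $C\|\theta_0\|$. For small $\delta$ the iterates therefore never leave this ball, which proves (iv). □

*Proof of Theorem 2.* Let $\Pi$ be the orthogonal projection onto $\mathcal X$. For $\alpha=0$, the pair $(\chi_t,S_t)$ evolves by the autonomous map $(\chi,Q)\mapsto(\chi',Q')$, where

$$\chi'=\chi+\Pi\log(\mathbf 1+\eta v),\qquad Q'=\beta EQE+(1-\beta)S(\chi'),$$

with $v=-Q^{-1}\nabla\mathcal F(\chi)-\lambda\mathbf 1$ and $E=I+\eta\operatorname{diag}v$. This map is $C^1$ jointly in $(\chi,Q,\lambda)$.

For $\lambda=0$ it fixes $(0,S^*)$. There $\partial_Qv=0$, so the Jacobian is block triangular. Its diagonal blocks are $\beta I$ and $I-\eta\,\Pi(S^*)^{-1}\nabla^2\mathcal F(0)$ on $\mathcal X$. The operator multiplying $\eta$ is a product of two positive definite operators on $\mathcal X$, so its eigenvalues are positive. For small $\eta$ the spectral radius is therefore less than one.

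Consequently, in a suitable norm the map is a contraction of a fixed small ball for all small $\lambda$. Its fixed point is $(0,S^*)+O(\lambda)$. At that point $v=O(\lambda)$ and $\Pi\log(\mathbf 1+\eta v)=0$, so $\log(\mathbf 1+\eta v)=B\zeta$ for some $\zeta$. Moreover,

$$B^\top Q(v+\lambda\mathbf 1)=-B^\top\nabla\mathcal F=0.$$

Substituting $\eta v=B\zeta+O(\lambda^2)$ and $Q=S^*+O(\lambda)$ gives (5). The matrix $B^\top S^*B$ is invertible because $B$ is injective by Lemma 1.

The increments of $\theta_t$ converge geometrically to $B\zeta$, so $\theta_t-tB\zeta$ converges linearly. If $b^*\ne0$, then $\zeta\neq0$ for small $\lambda$. By Lemma 1, $B\zeta$ then has a positive entry. □

*Proof of Corollary 1.* Consider the system

$$\dot w=-A^{-1}\nabla f(w)-\lambda w,\qquad\dot A=\kappa(D(w)-A),\qquad A(0)=D(w_0).$$

With $Q=\operatorname{diag}(w)A\operatorname{diag}(w)$ and $v$ as above, it reads $\dot\theta=v$ and $\dot Q=2\operatorname{diag}(v)Q+\kappa(S(\chi)-Q)$. At $(0,S^*)$ and $\lambda=0$, the Jacobian of the $(\chi,Q)$ system is block triangular, with stable blocks $-\Pi(S^*)^{-1}\nabla^2\mathcal F(0)$ and $-\kappa I$.

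For small $\lambda$, nearby solutions therefore converge to an equilibrium at distance $O(\lambda)$. There $v=B\zeta'$ with $B^\top S^*B\zeta'=-\lambda b^*+O(\lambda^2)\ne0$. Thus $\|w(T)\|>N+1$ for some $T$.

On a small compact neighbourhood of this trajectory over $[0,T]$, the vector field is Lipschitz and $A\succeq\alpha_0I$ for some $\alpha_0>0$. Truncation is inactive there when $\alpha\le\alpha_0$. Until it leaves this neighbourhood, $(w_t,D_{t-1})$ follows the Euler scheme with step $\eta$, up to martingale increments $O(\eta)$ and errors $O(\eta^2)$ per step. By Doob's inequality, the accumulated perturbation over $T/\eta$ steps is $O(\sqrt\eta)$ in probability. Gronwall's inequality gives uniform convergence to the trajectory in probability as $\eta\to0$. □

*Proof of Theorem 3.* (i) Fix a neuron with $a\ne0$ and drop its index. Put $\tilde\rho=p\odot\rho$. Since $p\odot Xu=h$ and $p=1$ wherever $h>0$,

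$$q:=-a\,h^\top\rho=-a\,h^\top\tilde\rho=-a\,u^\top X^\top\tilde\rho .$$

The second equation in (7) gives $q=\lambda\hat D_aa^2$. So $q>0$ and $q\ge\lambda a^2\|h\|^2$. The first equation gives

$$q=\frac{a^2}\lambda\,\tilde\rho^\top X\hat D_u^{-1}X^\top\tilde\rho\ge\frac{a^2\sigma^2\|\tilde\rho\|^2}{\lambda\max\{a^2\Lambda,\alpha\}}.$$

Multiply the two lower bounds and use $q^2\le a^2\|h\|^2\|\tilde\rho\|^2$. This gives $a^2\sigma^2\le\max\{a^2\Lambda,\alpha\}$. Since $\sigma^2>\Lambda$, we get $a^2\le\alpha/\sigma^2$. Then $a^2\Lambda<\alpha$, so the truncation is active on $u$. Both conclusions are trivial when $a=0$. Finally,

$$\|z\|\le\sum_j|a_j|\,\|X\|\,\|u_j\|\le\frac{\sqrt{m\alpha}}\sigma\,\|X\|\,\|w\|.$$

(ii) For a nonempty set $A$ of samples, let $P_A$ be the coordinate projection onto $A$. Let $\Lambda_A\succ0$ be the diagonal part of $X_A^\top X_A$, and put

$$K_A=P_AX\Lambda_A^{-1}X^\top P_A\succeq0.$$

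We claim that $K_A^2\neq K_A$. The matrix $K_A$ has trace $d_0$. It has the same nonzero eigenvalues as the $d_0\times d_0$ matrix $\Lambda_A^{-1/2}X_A^\top X_A\Lambda_A^{-1/2}$. If $K_A$ were a projection, the latter matrix would be the identity, which is excluded.

Call $y$ *exceptional* if there are nonempty sets $A_1,\dots,A_l$, with $1\le l\le m$, such that

$$\rho=-\Big(I+\lambda^{-1}\sum_{j\le l}K_{A_j}\Big)^{-1}y\quad\text{satisfies}\quad\rho^\top(K_{A_1}^2-K_{A_1})\rho=0.$$

Exceptional labels lie in finitely many proper quadrics, so they have measure zero.

Suppose no $c>0$ works for $y$. By Lemma 4, there is a sequence of solutions $(\alpha,w)$ of (7), with $p_j=p_j'$ the indicator of a set $A_j$, such that $z\ne0$ and $\alpha\|w\|^2/\|z\|^2\to0$. Multiplying the second equation in (7) by $a_j$ and summing gives $z^\top(z-y)\le0$. Hence $\|z\|\le\|y\|$ and $\alpha\|w\|^2\to0$.

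Pass to a subsequence on which the sets $A_j$ are constant, $z$ converges, and each $a_j^2/\alpha$ is either bounded or tends to infinity. Let $\mathcal J$ be the set of neurons of the second kind. For $j\notin\mathcal J$ we have $\|a_jh_j\|^2=O(\alpha\|u_j\|^2)=o(\|z\|^2)$. So $\mathcal J\ne\emptyset$.

For $j\in\mathcal J$, the second equation in (7) forces $h_j\ne0$, so $A_j\ne\emptyset$. The truncation on $u_j$ is eventually inactive, and the first equation gives $a_jh_j=-K_{A_j}\rho/\lambda$. In the limit,

$$\rho=-\Big(I+\lambda^{-1}\sum_{j\in\mathcal J}K_{A_j}\Big)^{-1}y.$$

The second equation also gives $|a_jh_j^\top\rho+\lambda\|a_jh_j\|^2|\le\lambda\alpha a_j^2\to0$. In the limit this reads $\rho^\top(K_{A_j}^2-K_{A_j})\rho=0$. Hence $y$ is exceptional. □

*Proof of Theorem 4.* Each output is positively homogeneous of degree one in the weights $w^{(l)}$ of each layer. Euler's identity gives $J_k^{(l)}w^{(l)}=z_k$. The gradient of $z\mapsto\langle\nabla\ell(z),z\rangle-\ell(z)$ is $\nabla^2\ell(z)z$. For the layerwise matrix, therefore,

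$$D(w)w=\sum_kJ_k^\top\nabla^2\ell_k(z_k)\,z_k=\nabla\Psi(w).$$

For the full matrix, $J_kw=Lz_k$ gives $D(w)w=L\nabla\Psi(w)$. In both cases $\nabla f+\lambda\hat Dw=\nabla\tilde F$, which is the stated form of the step.

The function $\Psi$ is invariant under rescaling, so $B^\top(w\odot\nabla\Psi)=0$ and $b=0$. At a fixed point it follows that $\lambda\alpha B^\top(w\odot w)=0$. This says that $\xi=0$ minimizes the convex function $\xi\mapsto\|\exp(B\xi)\odot w\|^2$. □
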